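# The Worst-Case Cost of Debiasing Integer-Valued Functions under Discrete Laplace Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillebrand, Imola, Pagh and Sejer (2026) turn the output of the discrete Laplace mechanism into an unbiased estimate of $f(x)$. The variance and the running time can both be exponential in the dimension $n$. We relate both costs to the *interaction order* of $f$, the least $d$ such that $f$ is a sum of functions of at most $d$ coordinates. For each fixed privacy level $\varepsilon>0$ we prove:

1. For **every** integer-valued $f$, every unbiased estimator has worst-case variance at least $e^{\Omega(d)}-1$. The exponential lower bound survives a bias that is inverse polynomial in that variance. If $|f|\le B$, the estimator of Hillebrand et al. has variance at most $B^2e^{O(d)}$, whatever $n$ is.
2. For Boolean $f$ and fixed $0<\gamma<1/2$, the least number $k$ of parties for which the average of $f$ can be estimated with error $k^{-\gamma}/32$ is exponential in $d$, whether or not bias is allowed.
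3. If $f$ is integer-valued and we are given a bound $V\ge2$ on the worst-case variance of the estimator, then the estimator can be computed exactly in time $\mathrm{poly}(n,V)$ from black-box access to $f$.

The main tool is a higher-order sensitivity theorem. If a function on the Boolean cube has at most $s^m$ nonzero derivatives of order at most $2m$ at each point, then its degree is $O_s(m)$.

## 1 Introduction

Suppose a vector $x\in\mathbb Z^n$ has been released as $\tilde x$ by the discrete Laplace mechanism. Hillebrand, Imola, Pagh and Sejer [HIPS26] show that any $f$ with $\mathbb E|f(\tilde x)|<\infty$ has a unique deterministic unbiased estimator, and that no randomized one has lower variance. The estimator combines $3^n$ values of $f$, and their bound on its mean square error is exponential in $n$.

Their paper ends with three questions. For which functions is the error small? For which functions is the estimator cheap to compute? Can a small bias help in estimating sums over many parties? We address all three for integer-valued functions and worst-case inputs. This class includes predicates, counts, order statistics and decision trees with integer labels.

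**Interaction Order.** The exponential lower bounds of [HIPS26] come from calculations with particular functions of $\sum_i x_i$. One might hope that other functions involving many coordinates at once are easier, at least when $\varepsilon$ is a large constant and most coordinates receive no noise. We show that no integer-valued function escapes in this way. For Boolean functions, the interaction order determines the logarithm of the variance up to a factor that depends only on $\varepsilon$.

**Bias in Federated Settings.** An average of $k$ unbiased estimates converges at rate $k^{-1/2}$, but the guarantee is useful only once $k$ exceeds the variance. A biased method might give a slower rate, say $k^{-0.01}$, from far fewer parties. We show that for Boolean functions this saves at most a constant factor in $\log k$.

### 1.1 Overview of Our Contributions

Section 2 bounds the variance for bounded functions in terms of $d$ rather than $n$ (Theorem 1). It also shows that low variance forces mixed differences to be small (Lemma 2). For $\varepsilon\le1$, an averaging argument then gives a matching lower bound on the exponent for Boolean functions (Proposition 3). That argument gives no exponential growth once $\varepsilon\ge1.32$.

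Section 3 proves the higher-order sensitivity theorem that removes this barrier (Theorem 4).

Section 4 derives our main result, the lower bound for integer-valued functions at every $\varepsilon$, with bias allowed (Theorem 7). We extend it to arbitrary estimators of averages of bounded integer-valued functions (Theorem 10). Two examples show that it fails for real-valued functions and for substantially larger bias.

Section 5 shows that, for integer-valued functions, a known variance bound yields a fast algorithm (Theorem 11).

### 1.2 Related Work

**Debiasing by Post-Processing.** Calmon et al. [CDDFF25] debias smooth univariate functions under Laplace noise. Du, Finley and Franguridi [DFF26] compose univariate debiasing operators and treat further noise distributions. The closest results to ours are the multivariate variance bounds of [HIPS26, Section 3]. Their Proposition 8 gives an exponential lower bound for $\mathbf 1[\sum_i x_i>0]$ when $\varepsilon\le1$ and $n$ is even, and it identifies the hard inputs. Our bound covers every integer-valued function and every $\varepsilon$, but locates a hard input only within a unit cube.

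**Population Recovery.** Estimating the mean of a conjunction of $n$ bits from randomly flipped samples is the core of noisy population recovery. At constant noise rate and small constant error it takes $\exp(\Theta(n^{1/3}))$ samples [PSW17, DOS20]. We borrow the duality between general and linear estimators from [JN09, PSW17]. The proof of Proposition 9 adapts the polynomial method of that literature and of [NS94].

**Sensitivity and Degree.** Simon [Sim83] showed that a Boolean function of low sensitivity depends on few variables, by proving that each nonzero first derivative has large support. Theorem 4 follows this outline with derivatives of order $m$, which requires a new support bound. Huang [Hua19] proved that degree is at most the square of sensitivity. We cannot afford that square in Theorem 7.

Sherstov [She10] related degree to the number of monomials after negating some variables, and Proposition 3 is a weighted form of his averaging argument. Chattopadhyay, Dahiya and Lovett [CDL25] relate exact and approximate monomial counts, with a polynomial loss in the exponent. Both works count monomials of all degrees. Our application needs many monomials whose degree is an arbitrarily small fraction of $d$.

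### 1.3 Definitions

Let $p=e^{-\varepsilon}$ and $c=p/(1-p)^2$. The release is $\tilde x=x+\eta$, where the $\eta_i$ are independent and $\Pr[\eta_i=j]=\frac{1-p}{1+p}p^{|j|}$. An *estimator* is a possibly randomized function $g$ of $\tilde x$. Its *bias* at $x$ is $|\mathbb E g(\tilde x)-f(x)|$.

Write $\Delta_if(y)=f(y+e_i)-2f(y)+f(y-e_i)$. When $\mathbb E|f(\tilde x)|<\infty$, Theorem 2 of [HIPS26] states that
$$g_f=\prod_{i=1}^n(I-c\Delta_i)f$$
is unbiased. We assume this integrability whenever we use $g_f$, and we set $V(f)=\sup_x\operatorname{Var}(g_f(\tilde x))$.

For $F:\{0,1\}^n\to\mathbb R$, let $\partial_iF(x)=F(x^{i\to1})-F(x^{i\to0})$ and $\partial_S=\prod_{i\in S}\partial_i$, with $\partial_\emptyset F=F$. The function $\partial_SF$ does not depend on the coordinates in $S$. The degree of $F$ as a multilinear polynomial is the largest $|S|$ with $\partial_SF\not\equiv0$. We use the same notation on any *unit cube* $z+\{0,1\}^n\subset\mathbb Z^n$.

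**Definition (Interaction order).** The *order* of $f:\mathbb Z^n\to\mathbb R$ is the largest degree of its restriction to a unit cube. A cube attaining this degree is a *witness cube*.

This agrees with the description in the abstract. A sum of functions of $d$ coordinates clearly has order at most $d$. Conversely, let $P_i$ set $x_i$ to zero, and expand $f=\prod_i(P_i+(I-P_i))f$. The term that takes $I-P_i$ exactly for $i\in S$ depends only on $x_S$. It telescopes into mixed differences over $S$, so it vanishes when $|S|$ exceeds the order.

A decision tree has order at most its depth. Every order statistic has order $n$, and so does $\mathbf 1[\sum_i x_i>0]$. Indeed, on $\{0,1\}^n$ each of these equals $\mathbf 1[\sum_i x_i\ge t]$ for some $1\le t\le n$, whose top coefficient is $\pm\binom{n-1}{t-1}$.

## 2 Variance of the Unbiased Estimator

### 2.1 A Dimension-Free Upper Bound

We view debiasing as extrapolation to a negative amount of noise, as in simulation-extrapolation [CS94].

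**Theorem 1.** *If $f:\mathbb Z^n\to[-B,B]$ has order at most $d$, then $|g_f|\le B(2+8c)^d$ everywhere. In particular, $V(f)\le B^2(2+8c)^{2d}$.*

*Proof.* Fix $y$ and let $q(t)=\prod_i(I+t\Delta_i)f(y)$. Since $\prod_{i\in S}\Delta_if=0$ for $|S|>d$, the polynomial $q$ has degree at most $d$. For $t\in[0,1/2]$ each factor is an averaging operator, so $|q(t)|\le B$.

The substitution $u=1-4t$ maps $[0,1/2]$ onto $[-1,1]$ and maps $-c$ to $1+4c$. By the extremal property of the Chebyshev polynomial $T_d$,
$$|g_f(y)|=|q(-c)|\le B\,T_d(1+4c)\le B(2+8c)^d.\qquad\blacksquare$$

### 2.2 From Variance to Mixed Differences

The next lemma is a variance bound of the classical Barankin type [Bar49].

**Lemma 2.** *Let $x$ be a vertex of a unit cube $Q$, and let $g$ be an estimator with finite variance at $x$. Define $h(z)=\mathbb E g(\tilde z)$ for $z\in Q$. Then*
$$\sum_{S\ne\emptyset}c^{|S|}\,(\partial_Sh(x))^2\le\operatorname{Var}(g(\tilde x)).$$

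*Proof.* Let $x_i'$ be the other value that coordinate $i$ takes in $Q$. Let $L_i$ be the likelihood ratio of the $i$th output under $x_i'$ relative to $x_i$. On input $x$, the $L_i$ are independent, have mean 1, and lie in $[p,1/p]$. From $\mathbb E[(1/p-L_i)(L_i-p)]\ge0$ we get $\operatorname{Var}(L_i)\le1/c$.

The products $\prod_{i\in S}(L_i-1)$ for $S\neq\emptyset$ are therefore centered and pairwise orthogonal, with second moments at most $c^{-|S|}$. Expanding the product gives
$$\mathbb E\Big[g(\tilde x)\prod_{i\in S}(L_i-1)\Big]=\pm\partial_Sh(x).$$
Bessel's inequality completes the proof. $\blacksquare$

**Proposition 3.** *If $f:\mathbb Z^n\to\mathbb Z$ has order $d$, then $1+V(f)\ge(c+\frac12)^d$.*

*Proof.* Take a $d$-dimensional face of a witness cube on which $f$ has degree $d$. For each subset $S$ of its directions, $\partial_Sf$ is a nonzero integer on at least $2^{|S|}$ of its $2^d$ vertices. Averaging Lemma 2 over these vertices gives $1+V(f)\ge\sum_Sc^{|S|}2^{|S|-d}=(c+\frac12)^d$. $\blacksquare$

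For $\varepsilon\le1$ we have $0.92/\varepsilon^2\le c\le1/\varepsilon^2$. In this range every Boolean function thus satisfies
$$\ln(1+V(f))=\Theta\big(d\ln(2/\varepsilon)\big)$$
with absolute constants. For $c\le1/2$, however, Proposition 3 is vacuous. It allows each low-order derivative to be supported on an exponentially small set, so that different derivatives might rarely be nonzero at the same input. The next section rules this out.

## 3 A Higher-Order Sensitivity Theorem

For $F:\{0,1\}^n\to\mathbb R$, define
$$N_m(F)=\max_x\ \#\{S:\ |S|\le m,\ \partial_SF(x)\ne0\}.$$
For Boolean $F$, the number $N_1(F)$ is the sensitivity up to an additive 1. Throughout this section, $m$ and $s$ are positive integers.

**Theorem 4.** *If $N_{2m}(F)\le s^m$, then $\deg F\le m\cdot s(2s)^{2s}$.*

The dependence on $m$ is optimal, since every function of $m$ variables has $N_{2m}\le2^m$.

We first show that a small amount of noise has a fair chance of leaving $F$ nonzero. A flip can turn a nonzero derivative into zero only if a derivative of the next order is nonzero. A Taylor-like sum makes these losses telescope.

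**Lemma 5.** *Suppose $N_m(F)\le s^m$, $F(x)\ne0$ and $0<\delta\le1/(2s)$. Let $Y$ be obtained from $x$ by flipping each coordinate $i$ independently with probability $q_i\in[\delta/2,\delta]$. Then $\Pr[F(Y)\ne0]\ge(2s)^{-m}$.*

*Proof.* For $t\in[0,1]$, let $Y_t$ use the flip probabilities $tq_i$. Put
$$a_T(t)=\Pr[\partial_TF(Y_t)\ne0],\qquad A_j(t)=\sum_{|T|=j}a_T(t).$$
The probability $a_T$ is multilinear in the flip probabilities of the coordinates outside $T$. If flipping such a coordinate $i$ changes whether $\partial_TF$ vanishes, then $\partial_{T\cup\{i\}}F\ne0$. Hence
$$a_T'(t)\ge-\delta\sum_{i\notin T}a_{T\cup\{i\}}(t),\qquad\text{so}\qquad A_j'(t)\ge-\delta(j+1)A_{j+1}(t).$$
Let $\Psi(t)=\sum_{j=0}^{m-1}(\delta t)^jA_j(t)$. Then $\Psi(0)=1$, and
$$\Psi'(t)\ge\sum_{j=1}^{m-1}j\delta^jt^{j-1}A_j(t)-\sum_{j=0}^{m-1}(j+1)\delta^{j+1}t^jA_{j+1}(t)=-m\delta^mt^{m-1}A_m(t).$$
Since $A_m(t)\le s^m$, integration gives
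$$\Psi(1)\ge1-(\delta s)^m\ge\tfrac12.\tag{1}$$

Next we bound $\Psi(1)$ from above. The event $\partial_TF(Y)\ne0$ depends only on the coordinates outside $T$. When it holds, some setting of the coordinates in $T$ makes $F$ nonzero, and that setting has probability at least $(\delta/2)^{|T|}$. Thus
$$\delta^{|T|}a_T(1)\le2^{|T|}\Pr[\partial_TF(Y)\ne0\text{ and }F(Y)\ne0].$$
We sum over all $T$ with $|T|<m$. Each value of $Y$ is counted for at most $s^m$ sets $T$, so
$$\Psi(1)\le2^{m-1}s^m\Pr[F(Y)\ne0].$$
Together with (1), this proves the lemma. $\blacksquare$

Repeating a small symmetric noise step never gives exactly the uniform distribution. We instead use noise that drifts past the uniform distribution, and we stop when it gets there.

**Lemma 6.** *If $F\not\equiv0$ and $N_m(F)\le s^m$, then $F$ is nonzero on at least a $(2s)^{-2sm}$ fraction of $\{0,1\}^n$.*

*Proof.* Negating variables does not change $N_m$, so assume $F(0)\ne0$. Let
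$$\delta=\tfrac23\big(1-2^{-1/s}\big)\le\frac{2\ln2}{3s}<\frac1{2s}.$$
Start a Markov chain at $0$. In each step, independently, each 0 becomes 1 with probability $\delta$ and each 1 becomes 0 with probability $\delta/2$.

After $j$ steps the coordinates are independent with mean $\frac23\big(1-(1-3\delta/2)^j\big)$. For $j=2s$ this equals $1/2$, so the state is exactly uniform. By Lemma 5, a step from any point of the support of $F$ stays in the support with probability at least $(2s)^{-m}$. All $2s$ steps therefore stay in it with probability at least $(2s)^{-2sm}$. $\blacksquare$

*Proof of Theorem 4.* Let $d=\deg F$. We may assume $d\ge m$. Choose $S_0$ of size $d$ with $\partial_{S_0}F\not\equiv0$.

For each $S\subseteq S_0$ of size $m$, the function $G=\partial_SF$ is not identically zero. Its derivative $\partial_TG$ vanishes if $T$ meets $S$, and equals $\partial_{S\cup T}F$ otherwise. So $N_m(G)\le N_{2m}(F)\le s^m$, and Lemma 6 applies to $G$. For a uniform point $U$,
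$$s^m\ge\sum_{S\subseteq S_0,\ |S|=m}\Pr[\partial_SF(U)\ne0]\ge\binom dm(2s)^{-2sm}\ge\Big(\frac dm\Big)^m(2s)^{-2sm}.$$
Taking $m$th roots gives the theorem. $\blacksquare$

## 4 Lower Bounds at Every Privacy Level

### 4.1 Estimating a Single Value

**Theorem 7.** *For every $\varepsilon>0$ and $\gamma\in(0,1]$ there is $\kappa=\kappa(\varepsilon,\gamma)>0$ with the following property. Let $f:\mathbb Z^n\to\mathbb Z$ have order $d$, and let $V\ge2$. If some estimator has variance at most $V$ and bias at most $V^{-\gamma}/8$ at every vertex of a witness cube, then*
$$V\ge e^{\kappa d}.$$

*Proof.* Let $F$ and $h$ be the restrictions to the witness cube of $f$ and of the estimator's mean. Set
$$m=\lfloor\gamma\log_4V\rfloor+1,\qquad \lambda=\max\{1,1/c\},\qquad s=\lceil5\cdot4^{1/\gamma}\lambda^2\rceil.$$
Then $V^\gamma<4^m\le4V^\gamma$ and $m\le3\ln V$.

For $|S|\le2m$, a derivative $\partial_S$ is a signed sum of at most $4^m$ values. Hence
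$$|\partial_Sh-\partial_SF|\le4^mV^{-\gamma}/8\le\tfrac12.$$
Since $\partial_SF$ is integer-valued, $\partial_SF(x)\ne0$ implies $|\partial_Sh(x)|\ge1/2$. Each such nonempty $S$ contributes at least $\lambda^{-2m}/4$ to the sum in Lemma 2. It follows that
$$N_{2m}(F)\le1+4V\lambda^{2m}\le5\cdot4^{m/\gamma}\lambda^{2m}\le s^m.$$
Theorem 4 now gives $d\le3s(2s)^{2s}\ln V$. Take $\kappa=1/\big(3s(2s)^{2s}\big)$. $\blacksquare$

**Corollary 8.** *Fix $\varepsilon>0$.*

1. *Every integer-valued $f$ of order $d$ has $\ln(1+V(f))=\Omega_\varepsilon(d)$. If $f$ is Boolean, then $\ln(1+V(f))=\Theta_\varepsilon(d)$.*
2. *For a sequence $f_n:\mathbb Z^n\to\mathbb Z$ with $|f_n|\le n^{O(1)}$, the following are equivalent:*
   - *(a) $f_n$ has order $O(\log n)$;*
   - *(b) $V(f_n)\le n^{O(1)}$;*
   - *(c) some estimator has variance $n^{O(1)}$ and bias at most $n^{-\Omega(1)}$ on all inputs.*

*Proof.* The case $d=0$ of the first part is trivial. For $d\ge1$, Lemma 2 gives $V(f)\ge c$, and Theorem 7 gives $\max\{2,V(f)\}\ge e^{\kappa(\varepsilon,1)d}$. Together these give the lower bound, and Theorem 1 gives the upper bound.

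In the second part, (a) implies (b) by Theorem 1, and (b) trivially implies (c). Suppose (c) holds with variance $n^a$ and bias $n^{-b}$, where we may assume $a\ge b>0$. For large $n$, Theorem 7 with $V=n^a$ and $\gamma=b/(2a)$ gives (a). $\blacksquare$

**Comment.** Lemma 2 uses only independence and the bound on likelihood ratios. Theorem 7 therefore holds for every mechanism that randomizes each coordinate separately with $\varepsilon$-differential privacy, including the Laplace and Staircase mechanisms. It also involves only one cube of inputs. If a witness cube consists of valid histograms, then no choice of extension of $f$ to negative counts avoids the bound.

For Boolean functions, even a constant bias saves at most a polynomial in the exponent.

**Proposition 9.** *Let $f$ be Boolean of order $d$. If an estimator has bias at most $1/4$ and variance at most $V$ on a witness cube, where $V\geq2$, then $\ln V=\Omega_\varepsilon(d^{1/6})$.*

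The proof combines Lemma 2 with Huang's theorem and is given in Appendix A.1.

### 4.2 Estimating an Average over Many Parties

Suppose $k$ parties independently release $\tilde x^{(1)},\dots,\tilde x^{(k)}$. We say that a procedure $A$ has *error* $\alpha$ if, for all inputs,
$$\mathbb E\Big|A(\tilde x^{(1)},\dots,\tilde x^{(k)})-\frac1k\sum_{j=1}^kf(x^{(j)})\Big|\le\alpha.$$
The procedure may be biased and may combine the releases in any way.

**Theorem 10.** *Let $f:\mathbb Z^n\to\mathbb Z$ have order $d$ and satisfy $|f|\le B$, where $B\ge1$.*

1. *If some procedure has error $(Bk)^{-\gamma}/32$ with $\gamma\in(0,1]$, then $\ln(2Bk)\ge\kappa(\varepsilon,\gamma/2)\,d/2$.*
2. *If $f$ is Boolean and some procedure has error $1/8$, then $\ln(2k)=\Omega_\varepsilon(d^{1/6})$.*

The proof, in Appendix A.2, converts $A$ into a single-party estimator with bias at most $2\alpha$ and variance at most $(Bk)^2$.

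By Theorem 1, averaging $g_f$ has error $B(2+8c)^d/\sqrt k$. So for nonconstant Boolean $f$ and fixed $0<\gamma<1/2$, the least $k$ that admits error $k^{-\gamma}/32$ satisfies $\ln(2k)=\Theta_{\varepsilon,\gamma}(d)$. The unbiased estimator attains this order.

### 4.3 Necessity of the Assumptions

**Larger Bias Does Help.** Let $f(x)=\mathbf 1[\max_i x_i>0]$, which has order $n$. For $2^{-n}\le b\le1/3$, the OR of $n$ bits is approximated pointwise within $b$ by a polynomial of degree $O(\sqrt{n\log(1/b)})$ [BCWZ99]. Substituting the bits $\mathbf 1[x_i>0]$ gives a function $h$ whose order is at most this degree, with $|h|\le2$.

As an estimator of $f$, the function $g_h$ has bias at most $b$. By Theorem 1 its variance is at most
$$\exp\Big(O_\varepsilon\big(\sqrt{n\log(1/b)}\big)\Big).$$
Thus a constant bias permits variance $e^{O(\sqrt n)}$. Taking $\log(1/b)$ to be a large constant times $\gamma^2n$ also shows that any valid constant in Theorem 7 is $O_\varepsilon(\gamma)$ as $\gamma\to0$.

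**Real-Valued Functions Can Escape.** The function $f(x)=\cos(n^{-1/2}\sum_i x_i)$ has order $n$. However,
$$g_f=\big(1+2c(1-\cos n^{-1/2})\big)^nf,$$
so $|g_f|\le e^c$ for all $n$.

## 5 Computing Estimators of Low Variance

Without a promise on $f$, computing $g_f(y)$ takes $3^n$ evaluations. Hillebrand et al. give faster algorithms for functions with an explicit local decomposition. For integer-valued functions, a variance bound is enough to guarantee such a decomposition and to find it. As in their paper, evaluations of $f$ and arithmetic operations have unit cost.

**Theorem 11.** *Fix $\varepsilon>0$. There is a deterministic algorithm that, given black-box access to $f:\mathbb Z^n\to\mathbb Z$, a number $V\ge\max\{2,V(f)\}$ and a point $y$, computes $g_f(y)$ exactly in time $n^{O(1)}V^{O_\varepsilon(1)}$.*

Theorem 7 bounds the order by $O(\log V)$. Lemma 2 then shows that only $V^{O(1)}$ mixed differences at $y$ are nonzero, and a prefix search finds them. The details are in Appendix B. In particular, every sequence satisfying the equivalent conditions of Corollary 8 has a minimum-variance unbiased estimator that runs in polynomial time.

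## 6 Discussion and Limitations

For integer-valued functions of polynomially bounded range, logarithmic interaction order is exactly the condition for polynomial worst-case variance. The condition is the same at every fixed privacy level. It is unchanged by inverse polynomial bias, and it implies polynomial running time.

Our constant $\kappa$ is doubly exponentially small in $\varepsilon$ and in $1/\gamma$. Theorems 7, 10 and 11 are therefore asymptotic statements, whereas Theorem 1 and Proposition 3 have usable constants. We do not know whether the factor $s(2s)^{2s}$ in Theorem 4 can be made polynomial in $s$.

At constant error we do not determine the best general exponent. Theorem 10 gives $d^{1/6}$, while population recovery shows that $d^{1/3}$ is attained by a conjunction on binary inputs. Finally, our lower bounds concern the worst input. A function of high order may still have small variance on a particular dataset.

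## A Omitted Proofs for Section 4

### A.1 Proof of Proposition 9

Assume $d\ge1$. Huang's theorem [Hua19] states that a Boolean function of degree $d$ on a cube has a vertex with at least $\sqrt d$ neighbors of the opposite value. Let $x$ be such a vertex of the witness cube. Let $J$ be the set of directions to these neighbors, and put $\sigma=|J|\ge\sqrt d$.

Let $h$ be the mean of the estimator. Let $P(t)=\sum_ja_jt^j$ be the expectation of $h$ after each coordinate of $x$ in $J$ is flipped independently with probability $t$. The bias bound gives $|P(t)-\frac12|\le\frac34$ on $[0,1]$. It also gives $|a_1|\ge\sigma/2$, because the $\sigma$ changes in $h$ caused by single flips have the same sign and magnitude at least $1/2$.

For $j\geq1$, the coefficient $a_j$ is a signed sum of $\partial_Sh(x)$ over the $j$-element subsets $S$ of $J$. By Cauchy–Schwarz and Lemma 2,
$$a_j^2\le\binom\sigma jVc^{-j}\le V\Big(\frac{e\sigma}{cj}\Big)^j.$$
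Set $K=\lceil\log_2V\rceil$ and $r=\min\{1,\sqrt{cK/(4e\sigma)}\}$. For $0\le t\le r$,
$$\sum_{j>K}|a_j|t^j\le\sqrt V\sum_{j>K}2^{-j}\le1.$$
So the degree-$K$ truncation of $P-\frac12$ is bounded by 2 in absolute value on $[0,r]$.

Markov's polynomial inequality states that a polynomial of degree at most $K$, bounded by $M$ on an interval of length $r$, has derivative bounded by $2K^2M/r$ there. Hence $\sigma/2\le4K^2/r$, which gives
$$\sqrt d\le\sigma\le\max\{8K^2,\ 256eK^3/c\}.\qquad\blacksquare$$

### A.2 Proof of Theorem 10

Let $A$ have error $\alpha>0$, and let $Q$ be a witness cube. Clipping $A$ to $[-B,B]$ does not increase its error, so assume $|A|\le B$. Consider the convex set $\mathcal H\subseteq\mathbb R^Q$ of all functions
$$x\mapsto a+\mathbb E\,u(\tilde x)+w(x),\qquad a\in\mathbb R,\quad\|u\|_\infty\le Bk,\quad\|w\|_\infty\le\alpha.$$
We claim that $f|_Q$ lies in the closure of $\mathcal H$.

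Otherwise, some nonzero $\psi\in\mathbb R^Q$ satisfies $\langle\psi,f\rangle>\sup_{h\in\mathcal H}\langle\psi,h\rangle$. Since $a$ is unrestricted, the entries of $\psi$ sum to zero. After scaling, $\psi=P-P'$ for probability distributions $P,P'$ on $Q$ with disjoint supports. Let $\tilde P,\tilde P'$ be the corresponding distributions of the release, and let $\tau=\|\tilde P-\tilde P'\|_1$. Evaluating the supremum gives
$$\langle\psi,f\rangle>Bk\tau+2\alpha.\tag{2}$$

Now draw the $k$ inputs independently from $P$. The expectation of $A$ is then within $\alpha$ of $\langle P,f\rangle$, and the same holds for $P'$. The two expectations of $A$ differ by at most
$$B\,\|\tilde P^{\otimes k}-\tilde P'^{\otimes k}\|_1\le Bk\tau.$$
This contradicts (2) and proves the claim.

By the claim, some estimator $a+u(\tilde x)$ has bias at most $2\alpha$ on $Q$ and variance at most $(Bk)^2$. Put $V=(2Bk)^2$. In part 1,
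$$2\alpha=(Bk)^{-\gamma}/16\le V^{-\gamma/2}/8,$$
so Theorem 7 gives $2\ln(2Bk)\ge\kappa(\varepsilon,\gamma/2)\,d$. In part 2 we take $B=1$. The bias is then at most $1/4$, and Proposition 9 applies. $\blacksquare$

## B Omitted Proof for Section 5

We prove Theorem 11. The search follows Kushilevitz and Mansour [KM93], in a different basis. By Theorem 7, the order of $f$ is at most $D=\lceil\ln V/\kappa(\varepsilon,1)\rceil$.

**A Sparse Expansion.** Let $F(\xi)=f(y+\xi)-f(y)$ on $\{-1,0,1\}^n$. For $a\in\{-1,0,1\}^n$, write $|a|$ for the size of its support and $a_T$ for $a$ with the entries outside $T$ set to zero. Define $\phi_a(\xi)=\prod_{i:a_i\ne0}\mathbf 1[\xi_i=a_i]$. Inclusion–exclusion gives
$$F=\sum_a\hat F(a)\phi_a,\qquad\hat F(a)=\sum_{T\subseteq\operatorname{supp}a}(-1)^{|a|-|T|}F(a_T).$$
The operator $I-c\Delta_i$ has weights $(-c,\,1+2c,\,-c)$, which sum to 1. Therefore
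$$g_f(y)=f(y)+\sum_a\hat F(a)(-c)^{|a|}.\tag{3}$$

We have $\hat F(0)=0$. Every other coefficient is, up to sign, a mixed difference of $f$ in a unit cube with vertex $y$. The coefficients are thus integers, and they vanish when $|a|>D$.

Apply Lemma 2 to $g_f$ at input $y$, and average over the $2^n$ unit cubes with vertex $y$. The coefficient $\hat F(a)$ appears in a $2^{-|a|}$ fraction of them, so
$$\sum_a\hat F(a)^2(c/2)^{|a|}\le V.$$
By integrality,
$$\sum_a|\hat F(a)|\le W:=V\max\{1,2/c\}^D=V^{O_\varepsilon(1)}.$$

**Finding the Coefficients.** For a prefix $u\in\{-1,0,1\}^j$, define a function of the remaining coordinates by
$$F_u(\zeta)=\sum_v\hat F(u,v)\phi_v(\zeta)=\sum_{T\subseteq\operatorname{supp}u}(-1)^{|u|-|T|}F(u_T,\zeta).$$
Call $u$ *live* if $F_u\not\equiv0$, that is, if some extension of $u$ has a nonzero coefficient. There are at most $W$ live prefixes of each length, and each has $|u|\le D$.

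Starting from the empty prefix, we test the three children of every live prefix. This finds all nonzero coefficients with $O(nW)$ tests. Each function tested can be evaluated using at most $2^{D+1}$ values of $F$.

**Testing a Prefix.** Write each $\zeta_i$ as the difference of two bits. Each $\phi_v$ becomes a conjunction of $2|v|$ literals, whose Fourier coefficients have absolute sum 1. So $F_u$ becomes an integer-valued function $G$ of at most $2n$ bits, with degree at most $2D$ and Fourier $\ell_1$-norm at most $W$.

A nonzero multilinear polynomial of degree at most $2D$ is nonzero on at least a $4^{-D}$ fraction of the cube [NS94]. If $u$ is live, it follows that $\mathbb E\,G^2\ge4^{-D}$ under the uniform distribution. Moreover, $G^2$ has Fourier $\ell_1$-norm at most $W^2$.

By [AGHP92], for any $\beta>0$ one can construct, in time $\mathrm{poly}(n/\beta)$, a multiset $H$ of bit strings on which every nontrivial $\pm1$-valued parity has mean at most $\beta$ in absolute value. Take $\beta=4^{-D}/(2W^2)$. If $u$ is live, the mean of $G^2$ over $H$ is at least $4^{-D}-\beta W^2>0$. Hence $u$ is live exactly when $G$ is nonzero somewhere on $H$.

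Each test takes time $n^{O(1)}V^{O_\varepsilon(1)}$. Once the nonzero coefficients are known, (3) gives $g_f(y)$. $\blacksquare$
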